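# Minimax rates in closed curve estimation under centered noise

Claude

*Autonomous unpublished manuscript*

A closed curve $g$ with reach bounded from below is observed through $X_i=g(U_i)+\xi_i$, $i=1,\dots,n$. The pairs $(U_i,\xi_i)$ are independent, the sampling densities are bounded from below, and the errors, which may depend on the $U_i$, have $L^q$ norm at most a small known number $m$. We determine up to constant factors the minimax rate in Hausdorff distance for conditionally centered errors. The part of this rate that no sample size can remove is $m^{2q/(q+2)}$ for $1\le q\le2$, $m^{4q/(3q+2)}$ for $2\le q<\infty$, and $(m^2\log(1/m))^{2/3}$ for bounded errors. For conditionally symmetric errors, the second expression holds for every finite $q\ge1$. We also obtain the rates for closed manifolds of any dimension.

Keywords – Curve estimation, manifold estimation, centered noise, minimax lower bounds.

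2020 Mathematics Subject Classification: 62G05, 62C20

## 1 Introduction

### 1.1 A first look at the main results

Suppose that we observe
$$X_i=g(U_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $g$ is an unknown curve with positive reach, the law of each $U_i$ dominates a fixed multiple of the Lebesgue measure, and $E|\xi_i|^q\le m^q$. For injective $g$, Delattre and Fischer (2024) estimate the image of $g$ by a length-constrained principal curve. When $\operatorname{Var}(|\xi_i|^q)=O(nm^{2q})$, their bound in Hausdorff distance is of order $m^{q/(q+1)}+\log n/n$.

Their errors may depend on the $U_i$ in any way, and can simply translate the curve. We ask how far the bound can be improved under the usual regression assumption $E[\xi_i\mid U_i]=0$.

For curves with endpoints, the exponent $q/(q+1)$ cannot be improved. Give the segment $[h,1]$ the Lebesgue measure plus an atom of mass $h$ at $h$, and spread this atom uniformly over $[0,2h]$. This noise is symmetric and satisfies $E|\xi|^q\le h^{q+1}$. The resulting law has density at least $1/2$ on $[0,1]$, so it is also a noiseless model for the longer segment.

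We therefore turn to closed curves. We assume that the pairs $(U_i,\xi_i)$ are independent, that $n$ is large and $m$ small, and that the parameters of the model are known and nondegenerate (condition (2.3) below). We show that the minimax rate is the sum of $(\log n/n)^2$ and the two terms in the following table.

| Noise, given $U_i$ | Irreducible term | Fluctuation term |
|---|---|---|
| centered, $1\le q\le2$ | $m^{2q/(q+2)}$ | $(m/n^{1-1/q})^{2/3}$ |
| centered, $2\le q<\infty$ | $m^{4q/(3q+2)}$ | $(m^2/n)^{2q/(5q+2)}$ |
| centered, $q=\infty$ | $(m^2\log(1/m))^{2/3}$ | $(m^2\log n/n)^{2/5}$ |
| symmetric, $1\le q<\infty$ | $m^{4q/(3q+2)}$ | $(m^2/n)^{2q/(5q+2)}$ |

Thus, with enough data, a closed curve can be located within $o(m)$ if and only if $q>2$. The exponent never exceeds $4/3$, although a displacement of order $m^2$ is familiar from isotropic noise. For finite $q$, symmetry improves on centering exactly when $q<2$.

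The exponent $4/3$ has a simple origin. On a straight piece of curve, move the point $(u,0)$ by $\pm s\,(1,\theta(u/w))$, where $\theta$ is a bump function and the sign is fair. The observations lie on two graphs. They are equally well explained by symmetric vertical noise around the average of these graphs, which is close to $-s^2w^{-1}\theta'(u/w)$. For $w=s^{2/3}$, this average has bounded curvature and height of order $s^{4/3}$.

### 1.2 Related work

The moment and sampling conditions in (1.1) come from Delattre and Fischer (2024), following the consistency result of Delattre and Fischer (2019). Neither paper contains a lower bound.

For closed manifolds of dimension $k$, the noiseless minimax rate is $(\log n/n)^{2/k}$ (Kim and Zhou, 2015). Genovese et al. (2012) study noise that is uniform in the normal directions. Aamari and Levrard (2019) allow any centered perpendicular noise bounded by $m$, and their upper bound contains a term of order $m$. For isotropic noise, a bias of order $m^2$ already appears in Hastie and Stuetzle (1989). Yao et al. (2023) reach this order, up to a logarithm, in the Gaussian case.

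The closest work is that of Puchkin and Spokoiny (2022), who consider bounded centered noise with a tangential component. Their upper bounds are stated under conditions tying the noise to $n$. Their lower bounds contain the term $(m^2\log n/n)^{2/(k+4)}$ and an irreducible term, which is of order $m^2$ when the direction of the noise is free. Lemma 3.2 below raises the latter to $m^{4/3}$, with nearly uniform sampling. To our knowledge, the irreducible terms in the table and the matching upper bounds are new.

Several of our tools are classical. The apparent shift used in the lower bounds is an errors-in-variables effect, of the kind expanded by Chesher (1991). For $q=2$, the least cost of perturbing two laws into the same one by centered noise is studied by Bołbotowski and Bouchitté (2024). The two-point example for $q<2$ is the usual one in heavy-tailed mean estimation (Devroye et al., 2016). Our estimators use local means (Fukunaga and Hostetler, 1975), local convex hulls (Divol, 2021) and the score function of Huber (1964).

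### 1.3 Organization of the paper

Section 2 collects geometric facts and specifies the model. Section 3 states the two theorems, and then proves the lower bounds followed by the upper bounds.

## 2 Notation and the model

### 2.1 Notation and geometric facts

We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for an open ball and $d_H$ for the Hausdorff distance. The $k$-dimensional Hausdorff measure is $\mathcal H^k$, and $\alpha_k$ is the volume of the unit ball of $\mathbb R^k$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. For a sequence $(x_i)_{i\le n}$, we put $\|x\|_{n,q}=(\frac1n\sum_i|x_i|^q)^{1/q}$, with the usual convention for $q=\infty$.

Fix integers $1\le k<d$ and $r>0$. Let $\mathcal M$ be the class of compact connected $k$-dimensional $C^1$ submanifolds of $\mathbb R^d$, without boundary and with reach at least $r$. For $M\in\mathcal M$ and $x\in M$, let $Q_x$ be the orthogonal projection onto the normal space at $x$. For $x,y\in M$,
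$$|Q_x(y-x)|\le\frac{|y-x|^2}{2r},\qquad \|Q_x-Q_y\|\le\frac{|y-x|}r.\tag{2.1}$$
The first inequality characterizes reach at least $r$ (Federer, 1959, Theorem 4.18). For the second, see Boissonnat et al. (2019).

We also use the following parts of Federer (1959, Theorem 4.8). At distance less than $r$ from $M$, the nearest point map $\pi$ is continuous and $x-\pi(x)$ is normal to $M$. In this region and off $M$, the function $d(\cdot,M)$ has gradient $(x-\pi(x))/d(x,M)$. Finally, $d(x+v,M)=|v|$ if $v$ is normal at $x\in M$ and $|v|<r$.

**Lemma 2.1.** *Let $M\in\mathcal M$ and $x\in M$. If $v$ is tangent at $x$ and $|v|<r/4$, then $d(x+v,M)\le2|v|^2/r$. If $t\le r/2$, then $\mathcal H^k(M\cap B(x,t))\ge\alpha_k(t/2)^k$.*

*Proof.* Let $t\le r/2$. By (2.1), the map $y\mapsto(I-Q_x)(y-x)$ is a local diffeomorphism from $M\cap B(x,t)$ to the tangent space. Moreover, its norm is at least $3t/4$ on $M\cap\partial B(x,t)$. Its image is therefore both open and closed in the open tangent ball of radius $t/2$, and so contains this ball. This gives the volume bound. The distance bound follows from (2.1) by letting $t$ decrease to $2|v|$. □

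### 2.2 Description of the model

Let $c>0$, $q\in[1,\infty]$ and $m>0$. For an unknown $M\in\mathcal M$, the data are
$$X_i=Y_i+\xi_i,\qquad i=1,\dots,n,\tag{2.2}$$
where:

- the pairs $(Y_i,\xi_i)$ are independent;
- $Y_i$ takes its values in $M$, and its law dominates $c\,\mathcal H^k|_M$;
- $\|\xi_i\|_q\le m$.

In particular, $\mathcal H^k(M)\le1/c$. For $k=1$, this is model (1.1) with a closed curve $g$ of constant speed and $Y_i=g(U_i)$.

The noise is called *centered* if $E[\xi_i\mid Y_i]=0$ for all $i$. It is called *symmetric* if $(Y_i,-\xi_i)$ has the same law as $(Y_i,\xi_i)$ for all $i$.

We assume that the uniform law on a $k$-sphere of radius $r$ satisfies the sampling condition strictly:
$$c\,r^k\,\mathcal H^k(\mathbb S^k)<1.\tag{2.3}$$

Fix $\varepsilon\in(0,1/4]$. An estimator is a measurable map from the data to the nonempty compact subsets of $\mathbb R^d$. Let $\mathcal R^{\rm c}$ be the infimum of the numbers $t$ for which some estimator $\hat M$ satisfies $P(d_H(\hat M,M)>t)\le\varepsilon$ in every model (2.2) with centered noise. Define $\mathcal R^{\rm s}$ likewise for symmetric noise, so that $\mathcal R^{\rm s}\le\mathcal R^{\rm c}$.

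All constants depend only on $d,k,r,c,q,\varepsilon$. The letters $a$ and $A$ denote positive constants whose values may change from line to line.

## 3 Optimal estimation

### 3.1 Definition of the estimator and bounds in Hausdorff distance

For $q<\infty$, put
$$\rho^{\rm s}=m^{\frac{4q}{3q+2k}}+\Big(\frac{m^2}n\Big)^{\frac{2q}{(k+4)q+2k}}+\Big(\frac{\log n}n\Big)^{\frac2k}.$$
Put also
$$\rho^{\rm c}=\begin{cases}m^{\frac{2q}{q+k+1}}+\big(\frac m{n^{1-1/q}}\big)^{\frac2{k+2}}+\big(\frac{\log n}n\big)^{\frac2k}&\text{if }1\le q<2,\\[4pt] \rho^{\rm s}&\text{if }2\le q<\infty,\\[4pt] \big(m^2\log\frac1m\big)^{\frac23}+\big(\frac{m^2\log n}n\big)^{\frac2{k+4}}+\big(\frac{\log n}n\big)^{\frac2k}&\text{if }q=\infty.\end{cases}$$

Let $a_0=c\alpha_k8^{-k}/2$, $K=1\vee(8/a_0)$ and $w=K\sqrt{\rho^{\rm c}}$. Set $\ell=q\vee2$ if $q<\infty$, and $\ell=\log(1/w)$ if $q=\infty$.

Fix a $C^2$ function $\chi:\mathbb R^d\to[0,1]$, piecewise polynomial in $|x|^2$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Write $\chi_z(x)=\chi((x-z)/w)$ and
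$$S_z=\frac1n\sum_{i=1}^n\chi_z(X_i)^\ell,\qquad \bar X_z=\frac1{nS_z}\sum_{i=1}^n\chi_z(X_i)^\ell X_i.$$
A point $z$ of the grid $(w/\sqrt d)\mathbb Z^d$ is *retained* if $S_z\ge a_0w^k/2$. The estimator $\hat M$ is the union of the convex hulls of all subsets of $\{\bar X_z:z\text{ retained}\}$ with diameter at most $14w$. If no point is retained, we take $\hat M=\{X_1\}$.

**Theorem 3.1.** *Let $1\le q\le\infty$ and assume (2.3). There are positive constants $a,A,m_0,n_0$ such that, for $n\ge n_0$ and $0<m\le m_0$,*
$$a\rho^{\rm c}\le\mathcal R^{\rm c}\le A\rho^{\rm c}.$$
*The estimator $\hat M$ achieves the upper bound.*

**Theorem 3.2.** *Let $1\le q<\infty$ and assume (2.3). There are positive constants $a,A,m_0,n_0$ such that, for $n\ge n_0$ and $0<m\le m_0$,*
$$a\rho^{\rm s}\le\mathcal R^{\rm s}\le A\rho^{\rm s}.$$

Both lower bounds are obtained with identically distributed pairs $(Y_i,\xi_i)$.

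**Remark 3.1.** With its numerical tolerances set to zero, the rule of Delattre and Fischer (2024) returns a shortest curve whose empirical $L^q$ distance to the data does not exceed a threshold, which is at least $m$. Unless this curve is a point, the constraint is saturated, since otherwise a homothety would shorten it. On noiseless data its Hausdorff error is then at least $m$. For closed curves, centered noise, $q>2$ and $n$ large in terms of $m$, this rule is therefore not rate optimal.

Throughout the proofs, $n$ is large and $m$ is small, so that all widths $w$ are small.

### 3.2 Proof of the lower bounds

We work in $\mathbb R^k\times\mathbb R\subset\mathbb R^d$. Let $e_1$ be the first basis vector and $e$ the $(k+1)$-th. Let $M_0$ be the boundary, in $\mathbb R^{k+1}$, of the set of points within distance $r'$ of the disc $\{|u|\le R\}\times\{-r'\}$. By (2.3), we may fix $r'>r$ and $R>0$ such that $c_1:=1/\mathcal H^k(M_0)>c$. Fix also $c_2\in(c,c_1)$.

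The manifold $M_0$ bounds a convex body with an inner tangent ball of radius $r'$ at each boundary point. By the criterion (2.1), its reach is at least $r'$. It contains the flat disc $B_0=\{|u|<R\}\times\{0\}$, whose points we identify with $u\in\mathbb R^k$. Functions with compact support in $B_0$ are extended by zero to $M_0$.

The first lemma turns a regression function into an admissible manifold.

**Lemma 3.1.** *There is a constant $\kappa_0>0$ with the following property. Let $V$ have a density at least $c_2$ on $M_0$, and let $W$ be a real random variable that vanishes when $V\notin B_0$. Suppose that $b(u)=E[W\mid V=u]$ is smooth, has compact support in $B_0$, and satisfies $\|\nabla^2b\|_\infty\le\kappa_0$. Then*
$$M_b=\{x+b(x)e:x\in M_0\}$$
*belongs to $\mathcal M$, and $d_H(M_0,M_b)\ge\|b\|_\infty$. Moreover, $V+We=Y+\xi$ with*
$$Y=V+b(V)e,\qquad\xi=(W-b(V))e.$$
*The law of $Y$ dominates $c\,\mathcal H^k|_{M_b}$, the noise is centered, and $\|\xi\|_q\le2\|W\|_q$.*

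*Proof.* Take a fixed smooth function $\zeta$ supported in $(-r',r')$ with $\zeta(0)=1$. Let $\Phi(u,t)=(u,t+b(u)\zeta(t))$, leaving any further coordinates unchanged. Then $M_b=\Phi(M_0)$ and $\|\Phi-\mathrm{id}\|_{C^2}\le A\kappa_0$.

By Federer (1959, Theorem 4.19), if $\Phi,\Phi^{-1},D\Phi$ have Lipschitz constants $L_1,L_2,L_3$, then the reach of $\Phi(M_0)$ is at least $L_2^{-2}(L_1/r'+L_3)^{-1}$. For small $\kappa_0$, this exceeds $r$, and the area element $(1+|\nabla b|^2)^{1/2}$ is at most $c_2/c$.

The point $u+b(u)e$ is at distance $|b(u)|$ from $M_0$. Finally, $Y$ determines $V$, so the assertions on $\xi$ follow from the definition of $b$. □

Fix a smooth function $\theta:\mathbb R^k\to[0,1]$ with compact support in the open unit ball and $\theta(0)=1$. For $p,s,w>0$ and $\gamma\ge0$, define $b$ by
$$b(wv)=\frac{ps}2\,e^{-\gamma\theta(v)}\Big[(\theta e^{\gamma\theta})\big(v-\tfrac swe_1\big)-(\theta e^{\gamma\theta})\big(v+\tfrac swe_1\big)\Big].\tag{3.1}$$
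Equivalently,
$$b(wv)=-\frac{ps}2\int_{-s/w}^{s/w}\big[(1+\gamma\theta)\partial_1\theta\big](v+te_1)\,\exp\big(\gamma\theta(v+te_1)-\gamma\theta(v)\big)\,dt.$$
Suppose that $(1+\gamma)s\le t_0w$, where $t_0\le1/2$ is a small constant. The exponential then lies in $[1/2,2]$ and is bounded in $C^2$ as a function of $v$. Hence
$$\|\nabla^2b\|_\infty\le Ap(1+\gamma)s^2/w^3.$$
Evaluating at a fixed $v$ with $\theta(v)\partial_1\theta(v)\ne0$ gives
$$\|b\|_\infty\ge ap(1+\gamma)s^2/w.$$
Consequently, there is a constant $a_1>0$ such that the conditions
$$(1+\gamma)s\le t_0w,\qquad p(1+\gamma)s^2=a_1w^3\tag{3.2}$$
imply $\|\nabla^2b\|_\infty\le\kappa_0$ and $\|b\|_\infty\ge aw^2$.

In the next two lemmas, we construct one law of the observations that arises both from $M_0$ and from $M_b$. For one of these two manifolds, any estimator errs by at least $\|b\|_\infty/2$ with probability at least $1/2$. The minimax risk is then at least $aw^2$, for every $n$.

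**Lemma 3.2.** *We have $\mathcal R^{\rm s}\ge am^{4q/(3q+2k)}$ if $q<\infty$, and $\mathcal R^{\rm s}\ge am^{4/3}$ if $q=\infty$.*

*Proof.* Take $p=1$, $\gamma=0$ and $s^2=a_1w^3$, so that (3.2) holds. Let $\varphi(u)=\chi(u/(2w))$ on $B_0$. Draw $Y$ uniformly on $M_0$. If $Y=u\in B_0$, then with probability $\varphi(u)$ set
$$\xi=\pm s\big(e_1+\theta(u/w)e\big),$$
with a fair sign. In all other cases, set $\xi=0$. This noise is symmetric.

Write $Y+\xi=V+We$, with $V\in M_0$ and $W$ the vertical component of $\xi$. On $B_0$, the density of $V$ is
$$c_1\big[1-\varphi(u)+\tfrac12\varphi(u-se_1)+\tfrac12\varphi(u+se_1)\big]\ge c_1(1-As/w)\ge c_2.$$
Elsewhere it equals $c_1$.

If $|u|\le3w/2$, all three values of $\varphi$ equal $1$. Given $V=u$, the variable $W$ then takes the values
$$s\,\theta\big((u-se_1)/w\big)\quad\text{and}\quad-s\,\theta\big((u+se_1)/w\big)$$
with equal probabilities. If $|u|>3w/2$, then $W=0$ and both expressions vanish. Thus $W$ is conditionally symmetric about the function (3.1), and Lemma 3.1 represents the same law by symmetric noise around $M_b$.

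In both representations, $|\xi|\le2s$ and $P(\xi\ne0)\le Aw^k$. Hence $\|\xi\|_q\le Aw^{3/2+k/q}$, and we choose $w$ so that this bound equals $m$. □

Without symmetry, two further choices of the parameters become useful. For $q<2$, rare long jumps cost less than frequent short ones. For $q=\infty$, a steep sampling density amplifies the shift.

**Lemma 3.3.** *We have $\mathcal R^{\rm c}\ge am^{2q/(q+k+1)}$ if $q<2$, and $\mathcal R^{\rm c}\ge a(m^2\log(1/m))^{2/3}$ if $q=\infty$.*

*Proof.* Let $p_0=(1-c/c_2)/2$. Suppose that (3.2) holds, with $p\le p_0$ and $\gamma\le\frac12\log(1/w)$. Let $f$ be the probability density on $M_0$ proportional to $\exp(\gamma\theta(u/w))$ on $B_0$ and to $1$ elsewhere. Its normalizing constant is $1/c_1+O(w^{1/2})$, so $f\ge c_2$. Put
$$\varphi(u)=p\,\theta(u/w)f(u),\qquad\varphi_\pm(u)=\varphi(u\mp se_1).$$
By (3.2), $\varphi_\pm\le2pf$.

Let $V$ have density $f$. Given $V=u$, let $W=\pm s$ with respective probabilities $\varphi_\pm(u)/(2f(u))$, and let $W=0$ otherwise. Then
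$$E[W\mid V=u]=s\,\frac{\varphi_+(u)-\varphi_-(u)}{2f(u)},$$
which is the function (3.1). By Lemma 3.1, the law of $V+We$ arises from $M_b$ with centered noise.

To obtain the same law from $M_0$, give $Y$ the density
$$\Big(f-\frac{\varphi_++\varphi_-}2\Big)+\varphi\ \ge\ (1-2p)c_2\ \ge\ c.$$
Leave the first component of this mixture in place, and move the second by $\pm s(e_1+e)$ with a fair sign. This puts the densities $\varphi_\pm/2$ at heights $\pm s$, as required.

In both representations, $\|\xi\|_q\le2s(\int\varphi)^{1/q}$. It remains to choose the parameters.

If $q<2$, take $\gamma=0$, $s=t_0w$ and $p=a_1w/t_0^2$. Then $\|\xi\|_q^q\le Aw^{q+k+1}$, which is at most $m^q$ when $w$ is a small multiple of $m^{q/(q+k+1)}$.

If $q=\infty$, take $\gamma=\frac12\log(1/w)$ and $p=p_0$, and define $s$ by the equality in (3.2). The inequality in (3.2) holds for small $w$, and $s^2\le Aw^3/\log(1/w)$. Thus $2s\le m$ when $w$ is a small multiple of $(m^2\log(1/m))^{1/3}$. □

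The terms that depend on $n$ follow from testing arguments. We include the two known cases, since our class differs from those in the references.

**Lemma 3.4.** *Up to constant factors, $\mathcal R^{\rm c}$ is bounded below by the last two terms of $\rho^{\rm c}$. For $q<\infty$, the same holds for $\mathcal R^{\rm s}$ and $\rho^{\rm s}$.*

*Proof.* Take disjoint balls $C_1,\dots,C_J\subset B_0$, with radius $w$ and centers $u_j$. For $\omega\in\{0,1\}^J$, set
$$b_\omega(u)=h\sum_j\omega_j\theta\big((u-u_j)/w\big),\qquad h=a_2w^2,$$
where $a_2$ is chosen so that $\|\nabla^2b_\omega\|_\infty\le\kappa_0$. Considering the points $u_j+he$ shows that the manifolds $M_{b_\omega}$ are at mutual Hausdorff distance at least $h$.

Let $(G_t)_{0\le t\le h}$ be laws on $\mathbb R$ such that $G_t$ has mean $t$. Let $\beta$ be the infimum over $t$ of the squared Hellinger affinity between $G_0$ and $G_t$. Draw $V$ uniformly on $M_0$. Given $V$, draw $W$ from $G_{b_\omega(V)}$ if $V\in\bigcup_jC_j$, and set $W=0$ otherwise. Lemma 3.1 applies.

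Give $\omega$ the uniform prior, and let $N_j$ count the $V_i$ in $C_j$. Conditionally on the $V_i$, the $J$ testing problems are independent. The total variation distance in the $j$-th problem is at most $(1-\beta^{N_j})^{1/2}$, where $0^0=1$. The probability of recovering $\omega$ is therefore at most
$$\Pi=E\prod_{j=1}^J\frac{1+(1-\beta^{N_j})^{1/2}}2.$$
An estimate with error less than $h/2$ determines $\omega$. Hence the risk is at least $h/2$ whenever $\Pi<3/4$. For $J=1$, it suffices by Jensen's inequality that $(1-\beta)EN_1<1/4$.

In the following cases, $\kappa$ is a sufficiently small constant, chosen last.

1. *No noise.* Take $G_t=\delta_t$, $w^k=\kappa\log n/n$ and $J\ge aw^{-k}$. The number of empty balls has mean $J(1-c_1\alpha_kw^k)^n$, which tends to infinity. Its variance is at most its mean, because the indicators are negatively correlated. Each empty ball contributes a factor $1/2$, so $\Pi\to0$.

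2. *Symmetric noise, $q<\infty$.* Take $J=1$. Let $G_t$ be the law of $t+sZ$, where $Z$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. The square root of this density is Lipschitz with compact support, so $1-\beta\le Ah^2/s^2$. The choice $s=m(c_1\alpha_kw^k)^{-1/q}$ ensures $\|\xi\|_q\le m$ and gives
$$(1-\beta)EN_1\le Anw^{k+4+2k/q}/m^2.$$
We take $w^{k+4+2k/q}=\kappa m^2/n$.

3. *Centered noise, $q<2$.* Take $J=1$, $w^{k+2}=\kappa m/n^{1-1/q}$ and $p=1/(8EN_1)$. We may assume $p\le1$, since otherwise case 1 already gives the desired bound. Let $G_t=(1-p)\delta_0+p\delta_{t/p}$. Then $(1-\beta)EN_1\le1/8$, and
$$E|\xi|^q\le Aw^kh^qp^{1-q}\le Aw^{(k+2)q}n^{q-1}\le m^q.$$

4. *Bounded noise.* Use the laws of case 2 with $s=m$. Take $w^{k+4}=\kappa m^2\log n/n$ and $J\ge aw^{-k}$. In view of case 1, we may assume $m\ge(\log n/n)^{2/k}$. Then $h/m$ is small, so $\beta\ge\exp(-Aw^4/m^2)$. At least half of the balls have $N_j\le2n/J$, and for these $\beta^{N_j}\ge n^{-A\kappa}$. Therefore $\Pi\le\exp(-Jn^{-A\kappa}/8)$. This tends to zero because $J\ge a(n/\log n)^{k/(k+4)}$. □

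Lemmas 3.2–3.4 prove the lower bounds in both theorems.

**Remark 3.2.** For $q<\infty$, the lower bounds remain valid under the variance condition $\operatorname{Var}(|\xi_i|^q)\le Anm^{2q}$ of Section 1.1, for a suitable $A$. Indeed, Lemma 3.2 and case 2 are needed only when $nw^k\ge1$, and Lemma 3.3 only when $nw^{k+1}\ge1$. Outside these ranges, cases 1 and 3 respectively give bounds of at least the same order. Within them, and in case 3, the noise satisfies $|\xi|^q\le Anm^q$.

### 3.3 Proof of the upper bound in Theorem 3.1

We introduce the local sample size $N=nw^k$ and the local noise level $\sigma=mw^{-k/q}$. The choice of $w$ gives $N\ge K\log n$ and
$$\begin{array}{lll}\sigma^q\le w^{q+1},&\sigma\le w^2N^{1-1/q}&\text{if }q<2,\\ \sigma^2\le w^3,&\sigma\le w^2N^{1/2}&\text{if }2\le q<\infty,\\ \ell\sigma^2\le w^3,&\sigma\le w^2(N/\log n)^{1/2}&\text{if }q=\infty.\end{array}\tag{3.3}$$
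In particular, $\sigma/w\le w^{1/2}$. Set
$$T_z=\frac1n\sum_{i=1}^n\chi_z(Y_i)^\ell,\qquad\delta_i=1\wedge\big(\operatorname{Lip}(\chi)|\xi_i|/w\big).$$
Then $|\chi_z(x)-\chi_z(Y_i)|\le\delta_i$ whenever $|x-Y_i|\le|\xi_i|$.

**Lemma 3.5.** *There is an event $\Omega$ of probability at least $1-\varepsilon/2$, determined by the $Y_i$ and the $|\xi_i|$, on which the following hold.*

1. *$\|\xi\|_{n,q}\le Am$.*
2. *$T_z\ge a_0w^k$ for every $z\in\mathbb R^d$ with $d(z,M)\le w/2$.*
3. *For every $z\in\mathbb R^d$ with $S_z\vee T_z\ge a_0w^k/4$,*
$$T_z/2<S_z<2T_z,\qquad\frac1n\sum_i(\chi_z(Y_i)+\delta_i)^\ell\le2T_z.$$

*Proof.* By Markov's inequality, the first assertion holds with probability at least $1-\varepsilon/4$.

By Lemma 2.1, a maximal $w/4$-separated subset of $M$ has at most $Aw^{-k}\le An$ points. The ball of radius $w/4$ around each of them contains on average at least $2a_0N$ of the $Y_i$. By Chernoff's bound, all these balls contain at least $a_0N$ of the $Y_i$, except with probability at most $An\exp(-a_0N/4)\le\varepsilon/4$. If $d(z,M)\le w/2$, then $B(z,w)$ contains one of these balls. This gives the second assertion.

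For $q<\infty$, the first assertion implies
$$\|\delta\|_{n,\ell}^\ell\le\|\delta\|_{n,q}^q\le Aw^k(\sigma/w)^q.\tag{3.4}$$
For $q=\infty$, we have $\|\delta\|_{n,\ell}\le Aw^{1/2}$ and $w^{k/\ell}=\exp(-k)$. In both cases, $\ell\|\delta\|_{n,\ell}=o(w^{k/\ell})$ as $w\to0$.

By Minkowski's inequality, the $\ell$-th roots of $S_z$ and of $\frac1n\sum_i(\chi_z(Y_i)+\delta_i)^\ell$ differ from $T_z^{1/\ell}$ by at most $\|\delta\|_{n,\ell}$. Under the hypothesis of the third assertion, both roots are therefore $T_z^{1/\ell}(1+o(1/\ell))$, uniformly in $z$. Taking $\ell$-th powers concludes the proof. □

**Proposition 3.1.** *Outside an event of probability at most $\varepsilon/2$, on $\Omega$, every retained point $z$ satisfies $d(\bar X_z,M)\le Aw^2$.*

*Proof.* Let $\mathcal Z$ be the set of grid points with $T_z\ge a_0w^k/4$. It depends only on the $Y_i$, and on $\Omega$ it contains all retained points. For each grid point $z$ with $d(z,M)<2w$, fix $x_z\in M\cap B(z,2w)$ and put
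$$\phi_z(x)=\chi_z(x)^\ell\,Q_{x_z}(x-x_z).$$
Then
$$S_z\,Q_{x_z}(\bar X_z-x_z)=\frac1n\sum_i\phi_z(Y_i)+\frac1n\sum_iD\phi_z(Y_i)\xi_i+\frac1n\sum_iR_{z,i},\tag{3.5}$$
where $R_{z,i}$ is the Taylor remainder. By (2.1), the first term on the right has norm at most $8w^2T_z/r$. We bound the other two in the same way, for $z\in\mathcal Z$.

1. *Derivatives.* On $B(z,2w)\cap[Y_i,X_i]$, we have $\ell\,|Q_{x_z}(x-x_z)|\le Aw$. This is immediate when $q<\infty$, since $\ell$ is then constant. When $q=\infty$, it follows from $|Q_{x_z}(x-x_z)|\le m+Aw^2\le Aw^{3/2}$. Differentiating $\phi_z$, we obtain on all segments $[Y_i,X_i]$
$$\|D\phi_z\|\le A\chi_z^{\ell-1},\qquad\|D^2\phi_z\|\le A\ell w^{-1}\chi_z^{\ell-2}.\tag{3.6}$$

2. *Remainders.* We work on $\Omega$. If $q<2$, then
$$|R_{z,i}|\le A\min(|\xi_i|,|\xi_i|^2/w)\le A|\xi_i|^qw^{1-q}.$$
By (3.3), the average is at most $A\sigma^qw^{k+1-q}\le Aw^2T_z$.

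   If $2\le q\le\infty$, then (3.6), Hölder's inequality and Lemma 3.5 give
$$\frac1n\sum_i|R_{z,i}|\le\frac{A\ell}{nw}\sum_i|\xi_i|^2(\chi_z(Y_i)+\delta_i)^{\ell-2}\le\frac{A\ell m^2}wT_z^{1-2/\ell}\le\frac{A\ell\sigma^2}wT_z\le Aw^2T_z.$$
The power $\ell$ in the weights is what allows this step without an upper bound on the sampling density.

3. *Linear terms.* Let $L_z=(nT_z)^{-1}\sum_iD\phi_z(Y_i)\xi_i$. Given $\mathbf Y=(Y_1,\dots,Y_n)$, the summands are independent and centered. For $q<\infty$, set
$$m_i^q=E[|\xi_i|^q\mid Y_i],\qquad\Sigma_z=\sum_{i:\,Y_i\in B(z,2w)}m_i^q.$$
The balls $B(z,2w)$ have bounded overlap, so $E\sum_z\Sigma_z\le Anm^q=AN\sigma^q$.

   If $q<2$, the von Bahr–Esseen inequality gives $E[|L_z|^q\mid\mathbf Y]\le AN^{-q}\Sigma_z$. If $2\le q<\infty$, the Marcinkiewicz–Zygmund, Minkowski and Hölder inequalities give
$$E[|L_z|^q\mid\mathbf Y]\le\frac A{(nT_z)^q}\Big(\sum_i\chi_z(Y_i)^{2q-2}m_i^2\Big)^{q/2}\le\frac{A\,(nT_z)^{q/2-1}\,\Sigma_z}{(nT_z)^q}\le AN^{-q/2-1}\Sigma_z.$$
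Summing over $z\in\mathcal Z$ and using (3.3), we find in both cases that $E\max_{z\in\mathcal Z}|L_z|^q\le Aw^{2q}$.

   If $q=\infty$, Hoeffding's lemma shows that each coordinate of $L_z$ is conditionally sub-Gaussian, with variance factor at most $Am^2/(nT_z)\le Am^2/N$. Since $\mathcal Z$ has at most $An$ elements,
$$E\max_{z\in\mathcal Z}|L_z|\le Am\sqrt{\log n/N}\le Aw^2.$$

By Markov's inequality, $\max_{z\in\mathcal Z}|L_z|\le Aw^2$ except with probability $\varepsilon/2$. On $\Omega$, (3.5) then yields $|Q_{x_z}(\bar X_z-x_z)|\le Aw^2$ for every retained $z$. As $|\bar X_z-x_z|\le4w$, Lemma 2.1 gives the result. □

We can now finish the proof of Theorem 3.1. We work on the event, of probability at least $1-\varepsilon$, where $\Omega$ and the conclusion of Proposition 3.1 hold.

A set of local means with diameter at most $14w$ lies within $15w$ of some $x\in M$. By (2.1), each of its points $y$ satisfies $|Q_x(y-x)|\le Aw^2$. Both bounds pass to the convex hull. By Lemma 2.1, every point of $\hat M$ is thus within $Aw^2$ of $M$.

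Conversely, let $x\in M$ and let $v$ be a unit tangent vector at $x$. By Lemma 2.1, some point of $M$ lies within $w/2$ of $x+4wv$. Some grid point lies within $w/2$ of that point, and it is retained by Lemma 3.5. Its local mean $y_v$ is within $3w$ of $x+4wv$, so
$$|y_v-x|\le7w,\qquad\langle y_v-x,v\rangle>0.$$
This holds for every $v$. By the separation theorem, the tangential component of some convex combination of the vectors $y_v-x$ vanishes. The corresponding point $y$ belongs to $\hat M$, and $|y-x|=|Q_x(y-x)|\le Aw^2$.

Hence $d_H(\hat M,M)\le Aw^2\le A\rho^{\rm c}$. □

### 3.4 Proof of the upper bound in Theorem 3.2

For $q\ge2$, the bound follows from Theorem 3.1. Let $q<2$. We now take $w=K\sqrt{\rho^{\rm s}}$ and $\ell=2$, and keep the other notation. Then
$$N\ge K\log n,\qquad\sigma^2\le w^3,\qquad\sigma\le w^2N^{1/2},$$
so Lemma 3.5 and (3.4) remain valid.

Let $\tau=K'(\sigma+w^2)$. We choose the constant $K'\ge1\vee(64/r)$ so large that, on $\Omega$,
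$$\frac1n\#\{i:|\xi_i|>\tau/2\}\le\big(2\|\xi\|_{n,q}/\tau\big)^q\le a_0w^k/8.\tag{3.7}$$
For small $w$, we have $\tau\le w$. Let $\eta(t)=(-\tau)\vee(t\wedge\tau)$. For $x\in\mathbb R^d$ and a unit vector $v$, define
$$\phi_{x,v}(y)=\chi_x(y)^2\,\eta(\langle y-x,v\rangle),\qquad F(x,v)=\frac1n\sum_i\phi_{x,v}(X_i).$$
We compare the statistic $F$ with
$$F_0(x,v)=\frac1n\sum_i\chi_x(Y_i)^2\,\eta_{i,v}(\langle Y_i-x,v\rangle),\qquad\eta_{i,v}(t)=\frac{\eta(t+\langle\xi_i,v\rangle)+\eta(t-\langle\xi_i,v\rangle)}2.$$
Each $\eta_{i,v}$ is odd, nondecreasing and $1$-Lipschitz. If $|\xi_i|\le\tau/2$, it is the identity on $[-\tau/2,\tau/2]$.

**Lemma 3.6.** *There is a constant $A_1$ such that, with probability at least $1-\varepsilon$, the event $\Omega$ holds and*
$$|F(x,v)-F_0(x,v)|\le\Delta\,T_x,\qquad\Delta:=A_1\tau\big(\sigma/w+N^{-1/2}\big),$$
*for all unit vectors $v$ and all $x$ with $T_x\ge a_0w^k/4$.*

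*Proof.* By symmetry, we may write $X_i=Y_i+\epsilon_i\xi_i$, with fair signs $\epsilon_i$ independent of each other and of everything else. These signs affect neither $\Omega$ nor $F_0$. Let $\bar F$ be the expectation of $F$ over the signs.

The conjugate exponent of $q$ is at least $2$. On $\Omega$, Hölder's inequality and (3.4) therefore give
$$|\bar F-F_0|\le\frac\tau n\sum_i\big(2\chi_x(Y_i)\delta_i+\delta_i^2\big)\le\tau\big(2T_x^{1-1/q}\|\delta\|_{n,q}+\|\delta\|_{n,q}^q\big)\le A\tau\frac\sigma wT_x.$$

Next,
$$F-\bar F=\frac1{2n}\sum_i\epsilon_i\big[\phi_{x,v}(Y_i+\xi_i)-\phi_{x,v}(Y_i-\xi_i)\big].$$
The function $\phi_{x,v}$ is $A$-Lipschitz and bounded by $\tau$. The brackets, viewed as functions of $(Y_i,\xi_i)$, thus have the envelope $A(|\xi_i|\wedge\tau)$. Their subgraphs are described by a fixed Boolean combination of polynomial inequalities in the variables and the parameters. Their VC dimension is consequently bounded by a constant (Goldberg and Jerrum, 1995).

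For such a class, the expected supremum of a Rademacher average is at most $An^{-1/2}$ times the empirical $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). On $\Omega$, this gives
$$E_\epsilon\sup_{x,v}|F-\bar F|\le An^{-1/2}(\tau^{2-q}m^q)^{1/2}\le A\tau w^kN^{-1/2},$$
since $m^q=\sigma^qw^k\le\tau^qw^k$. Markov's inequality completes the proof. □

Note that $\Delta\le Aw^2$. Also $\Delta<\tau/40$, because $\sigma/w$ and $N^{-1/2}$ are small.

Call $M'\in\mathcal M$ *accepted* if, for every $x\in M'$ and every unit normal $v$ to $M'$ at $x$,
$$S_x>a_0w^k/2,\qquad|F(x,v)|<2\big(\Delta+2w^2/r\big)S_x.\tag{3.8}$$

**Proposition 3.2.** *On the event of Lemma 3.6, the manifold $M$ is accepted, and every accepted $M'$ satisfies $d_H(M',M)\le Aw^2$.*

*Proof.*

1. Let $x\in M$ and let $v$ be a unit normal at $x$. By (2.1), $|F_0(x,v)|\le2w^2T_x/r$. Lemmas 3.5 and 3.6 then give (3.8).

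2. Let $M'$ be accepted, and let $x\in M'$ maximize $d(\cdot,M)$, with maximum $H$. By Lemma 3.5, $T_x\ge a_0w^k/4$, so $H\le2w<r$.

   Suppose that $H\ge16w^2/r$. The vector $v=(x-\pi(x))/H$ is normal to $M$ at $\pi(x)$. It is also normal to $M'$ at $x$, since it is the gradient of $d(\cdot,M)$ at a maximum over $M'$. For $Y_i\in B(x,2w)$, (2.1) gives
$$\langle Y_i-x,v\rangle\le8w^2/r-H\le-H/2.$$
All terms of $F_0(x,v)$ are therefore nonpositive. By (3.7), the indices with $|\xi_i|\le\tau/2$ carry at least half of the weight $T_x$. Hence $F_0(x,v)\le-(H\wedge\tau)T_x/4$.

   Combining this with Lemma 3.6, (3.8) and $S_x<2T_x$, we obtain
$$H\wedge\tau\le20\Delta+32w^2/r<\tau.$$
Thus $H\le Aw^2$ in all cases.

3. It remains to show that $\pi:M'\to M$ is onto. We first check that it is injective. Suppose that distinct points $x_1,x_2\in M'$ have the same projection, and put $u=(x_2-x_1)/|x_2-x_1|$ and $t=r/8$.

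   The vector $u$ is normal to $M$ at $\pi(x_1)$, so $d(x_1+tu,M)\ge t-H$. By (2.1), $u$ is within $H/r$ of the tangent space of $M'$ at $x_1$. Lemma 2.1, applied to $M'$, gives $d(x_1+tu,M)\le H+H/8+t/4$. For small $H$, these two bounds are incompatible.

   By invariance of domain, $\pi(M')$ is open in $M$. It is also compact, and $M$ is connected. Hence $\pi(M')=M$ and $d_H(M',M)\le H$. □

Finally, fix a sequence in $\mathcal M$ that is dense for the Hausdorff distance between unit normal bundles. Condition (3.8) is open for this distance. On the event of Lemma 3.6, some member of the sequence is therefore accepted. Take the first accepted member, or $\{X_1\}$ if there is none. This estimator is measurable, and its error is at most $A\rho^{\rm s}$ with probability at least $1-\varepsilon$. □
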